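\documentclass[12pt]{article}

\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\inj}{\mathrm{inj}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\Fq}{\mathbb{F}_q}

\title{Subgraph Counts in Hamming Space:\\ A Short Proof of the Waite--Aydin Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Join two words of $\Fq^n$ when their Hamming distance is less than $\delta n$, where $q$ and $0<\delta\le 1-1/q$ are fixed. Waite and Aydin proved that, up to a factor $q^{o(n)}$, this graph contains at least as many copies of each fixed graph as a random graph of the same density. We give a short counting proof. Their entropy optimization and enumeration of types are replaced by the fact that no fiber of a linear map is larger than its kernel. When the words in a copy are allowed to coincide, the proof gives the inequality with no error term, for every length, radius and graph.
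\end{abstract}

\section{Introduction}

The weight $\wt(z)$ of a word $z\in\Fq^n$ is its number of nonzero coordinates, and the Hamming distance between $x$ and $y$ is $\wt(x-y)$. The \textit{proximity graph} $\Gamma_{<d}(\Fq^n)$ joins two distinct words when their distance is less than $d$. Its independent sets are the codes of minimum distance at least $d$, and choosing one greedily gives the Gilbert--Varshamov bound \cite{gilbert,varshamov}.

Jiang and Vardy \cite{jiang} improved this bound for binary codes, at fixed relative distance at most $0.499$, by a factor of order $n$. They did so by showing that the proximity graph has sparse neighborhoods. One might hope for an exponential improvement by finding a fixed graph that is exponentially rarer in the proximity graph than in a random graph of the same density. The main theorem of \cite{waite} says that no such graph exists.

All graphs here are finite and simple. A graph $H$ has $v(H)\ge1$ vertices and $e(H)$ edges, and $\inj(H,G)$ counts the injective homomorphisms from $H$ to $G$. For $0<\delta<1$, put
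\[
h_q(\delta)=\delta\log_q(q-1)-\delta\log_q\delta-(1-\delta)\log_q(1-\delta).
\]

\begin{theorem}[Waite, Aydin {\cite[Theorem 15]{waite}}]
\label{thm: main}
Fix a prime power $q$, a number $0<\delta\le 1-\frac1q$ and a graph $H$. As $n\to\infty$,
\[
\inj\left(H,\Gamma_{<\delta n}(\Fq^n)\right)\ge (q^n)^{v(H)-e(H)+e(H)h_q(\delta)-o(1)}.
\]
\end{theorem}

The proof in \cite{waite} is the only earlier one that we know. It maximizes entropy over distributions on the maps $V(H)\to\Fq$, shows that the maximizer has full support, and describes it by the Karush--Kuhn--Tucker conditions. The resulting partition function is expanded over sets of edges, and the bound is minimized over the multipliers. The maximizer is then perturbed and rounded to a type, whose members are counted.

Our goal is a proof that needs none of these steps. We add the edges of $H$ one at a time, and show that each new edge is satisfied at least as often as it would be by two independent random words. The reason is that, once all coordinates but one are fixed, the distance constraints become homogeneous linear equations.

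The method has precedents. Csikv\'ari and Lin \cite{csikvari} used the edge-by-edge scheme to prove Sidorenko-type inequalities for colorings of bipartite graphs, independent sets and Widom--Rowlinson configurations. Our Lemma \ref{lem: monotone} is a Hamming analogue of the monotonicity theorem of Cohen-Alloro and Peled for spins on a sphere \cite[Theorem 1.3]{cohen}. Its proof is a linear version of their cluster argument, which goes back to Swendsen and Wang \cite{swendsen} and Wolff \cite{wolff}. Systems of equalities in a single coordinate also occur in the partition function estimate of \cite{waite}. For cliques on the sphere, at edge density at most $1/2$, the analogue of inequality \eqref{eq: product} below was proved by Deka, Luo and Wu \cite[Proposition 4.1]{deka}. None of these results is assumed in what follows.

\section{Basic Results}

For integers $0\le r\le n$, we denote the size and the density of a Hamming ball of radius $r$ by
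\[
B(n,r)=\sum_{j=0}^r\binom nj(q-1)^j,\qquad p(n,r)=\frac{B(n,r)}{q^n}.
\]
The only estimate needed for Theorem \ref{thm: main} is the standard one
\begin{equation}
\label{eq: ball}
B(n,r)\ge\binom nr(q-1)^r\ge\frac{q^{nh_q(r/n)}}{n+1}\qquad(0<r<n).
\end{equation}
Its second inequality says that a binomial variable with parameters $n$ and $r/n$ equals $r$ with probability at least $1/(n+1)$. This holds because $r$ is the most likely of its $n+1$ values.

An \textit{$r$-labeling} of a graph $H$ in $\Fq^n$ assigns a word $x_s\in\Fq^n$ to each vertex $s$ so that
\[
\wt(x_s-x_t)\le r\qquad\text{for every }st\in E(H).
\]
The words need not be distinct. We write $L_{n,r}(H)$ for the number of these labelings.

\section{Subgraph Counting One Edge At A Time}

We begin with a lemma on the difference between two labels.

\begin{lemma}
\label{lem: monotone}
Let $u$ and $w$ be vertices of a graph $G$, and let $f(z)$ be the number of $r$-labelings of $G$ in $\Fq^n$ with $x_u-x_w=z$. Then $f(z)$ is a nonincreasing function of $\wt(z)$.
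\end{lemma}

\begin{proof}
Permuting the coordinates and multiplying them by nonzero scalars are linear operations that preserve weight, and they carry any word to any other word of the same weight. Applying them to all labels at once shows that $f(z)$ depends only on $\wt(z)$. It therefore suffices to prove that $f(y,0)\ge f(y,1)$ for every $y\in\Fq^{n-1}$.

Split off the last coordinate of each label, writing $x_s=(x'_s,c_s)$. For a labeling counted by either side, $x'$ is an $r$-labeling in $\Fq^{n-1}$ with $x'_u-x'_w=y$. Fix any such $x'$. A vector $c\in\Fq^{V(G)}$ extends it to an $r$-labeling exactly when
\[
c_s=c_t\qquad\text{for every edge $st$ with }\wt(x'_s-x'_t)=r.
\]
These vectors $c$ form a subspace. On this subspace the linear map $c\mapsto c_u-c_w$ takes the value $0$ at least as often as the value $1$, since the preimage of $1$ is empty or is a coset of the kernel. Summing over $x'$ gives $f(y,0)\ge f(y,1)$.
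\end{proof}

\begin{theorem}
\label{thm: exact}
Let $q$ be a prime power, let $0\le r\le n$ be integers, and let $H$ be a graph. For every edge $uw$ of $H$,
\begin{equation}
\label{eq: edge}
L_{n,r}(H)\ge p(n,r)\,L_{n,r}(H-uw).
\end{equation}
Consequently,
\begin{equation}
\label{eq: product}
L_{n,r}(H)\ge q^{nv(H)}\,p(n,r)^{e(H)}.
\end{equation}
\end{theorem}

\begin{proof}
Take $f$ as in Lemma \ref{lem: monotone}, with $G=H-uw$. Each value of $f$ in the ball $\wt(z)\le r$ is at least as large as each value outside it. So the average of $f$ over the ball is at least its average over $\Fq^n$:
\[
\frac{L_{n,r}(H)}{B(n,r)}
=\frac1{B(n,r)}\sum_{\wt(z)\le r}f(z)
\ge\frac1{q^n}\sum_{z\in\Fq^n}f(z)
=\frac{L_{n,r}(H-uw)}{q^n}.
\]
This is \eqref{eq: edge}. Deleting all the edges in turn leaves a graph with $q^{nv(H)}$ labelings, which gives \eqref{eq: product}.
\end{proof}

To obtain the main theorem, it remains to make the labels distinct.

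\begin{proof}[Proof of Theorem \ref{thm: main}]
Let $\ell=\lceil\log_q v(H)\rceil$, and give the vertices of $H$ distinct tags in $\Fq^\ell$. Put
\[
m=n-\ell,\qquad r=\lceil\delta n\rceil-1-\ell,
\]
so that $0<r<m$ for large $n$. Given an $r$-labeling of $H$ in $\Fq^m$, append to each label the tag of its vertex. The resulting words of $\Fq^n$ are distinct, and along each edge their distance is at most $r+\ell<\delta n$. Different labelings give different maps. Hence, by \eqref{eq: product} and \eqref{eq: ball},
\begin{equation}
\label{eq: final}
\inj\left(H,\Gamma_{<\delta n}(\Fq^n)\right)\ge L_{m,r}(H)\ge q^{mv(H)}p(m,r)^{e(H)}
\ge\frac{(q^m)^{v(H)-e(H)+e(H)h_q(r/m)}}{(m+1)^{e(H)}}.
\end{equation}
Since $m/n\to1$, $r/m\to\delta$ and $h_q$ is continuous, the theorem follows.
\end{proof}

\begin{remark}
\label{rmk: growing}
The graph $H$ may depend on $n$, provided that $\log v(H)=o(n)$. In that case $\ell=o(n)$, so \eqref{eq: final} gives Theorem \ref{thm: main} with the error $o(1)$ replaced by $o(v(H)+e(H))$.
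\end{remark}

\section{Graphs With Cycles}

Waite and Aydin remark, without proof, that their exponent can be increased when $H$ has a cycle. This requires $\delta<1-1/q$, because at the endpoint the exponent already has its largest possible value $v(H)$. We show that the remark, with this restriction, also follows from Lemma \ref{lem: monotone}. This section plays no part in the proof of Theorem \ref{thm: main}.

We use the standard companion to \eqref{eq: ball}: if $0<\beta<1-1/q$, then $h_q(\beta)<1$ and
\begin{equation}
\label{eq: upper}
B(m,\lfloor\beta m\rfloor)\le q^{mh_q(\beta)}.
\end{equation}
To see \eqref{eq: upper}, let $m$ independent coordinates take each nonzero value with probability $\beta/(q-1)$. Every word of weight at most $\beta m$ then has probability at least $q^{-mh_q(\beta)}$.

\begin{proposition}
Fix a prime power $q$, a number $0<\delta<1-\frac1q$ and a graph $H$ that contains a cycle. There is an $\varepsilon>0$ such that, for all large $n$,
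\[
\inj\left(H,\Gamma_{<\delta n}(\Fq^n)\right)\ge (q^n)^{v(H)-e(H)+e(H)h_q(\delta)+\varepsilon}.
\]
\end{proposition}

\begin{proof}
Keep $m$ and $r$ from the preceding proof, and note that $r\le\delta m$. Write $L=L_{m,r}$ and $p=p(m,r)$. Let $C$ be a cycle of length $k$ in $H$, let $uw$ be an edge of $C$, and let $P$ be the path $C-uw$. An $r$-labeling of $P$ is specified by one label and $k-1$ differences, each chosen freely from the ball of radius $r$ about $0$. Thus $L(P)=q^{mk}p^{k-1}$. Moreover, in a uniformly random $r$-labeling of $P$, the word $S=x_u-x_w$ is a sum of $k-1$ independent uniform elements of that ball.

A coordinate of such an element takes all nonzero values with the same probability, which is at most $\delta/(q-1)$. It can therefore be generated by taking $0$ with some probability at least $\theta=1-\delta q/(q-1)>0$, and taking a uniform element of $\Fq$ otherwise. A sum of independent terms is uniform as soon as one term is, so
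\[
\mathbb E\,\wt(S)\le\gamma m,\qquad\text{where }\gamma=\left(1-\tfrac1q\right)\left(1-\theta^{k-1}\right)\in\left[\delta,1-\tfrac1q\right).
\]
Fix $\beta$ with $\gamma<\beta<1-1/q$, and let $R=\lfloor\beta m\rfloor\ge r$. By Lemma \ref{lem: monotone}, the average of $\Pr(S=z)$ over the ball of radius $r$ is at least its average over the ball of radius $R$. Together with Markov's inequality and \eqref{eq: upper}, this gives
\[
\frac{L(C)}{L(P)}=\Pr(\wt(S)\le r)\ge\frac{B(m,r)}{B(m,R)}\Pr(\wt(S)\le R)
\ge p\left(1-\frac\gamma\beta\right)q^{m(1-h_q(\beta))}.
\]
Applying \eqref{eq: edge} to each edge of $H$ outside $C$, we obtain
\[
L(H)\ge q^{m(v(H)-k)}p^{e(H)-k}L(C)
\ge\left(1-\frac\gamma\beta\right)q^{m(1-h_q(\beta))}\cdot q^{mv(H)}p^{e(H)}.
\]
Using this in \eqref{eq: final} proves the proposition for any $0<\varepsilon<1-h_q(\beta)$.
\end{proof}

\section{Concluding Remarks}

Theorem \ref{thm: main} is the asymptotic form of the correlation inequality \eqref{eq: edge}, which holds at every length. The proof uses two properties of Hamming space: its linear isometries act transitively on the words of each weight, and the constraints on a single coordinate are linear. Two questions suggest themselves.

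\begin{enumerate}
\item Other Metric Spaces: Which finite homogeneous metric spaces satisfy \eqref{eq: edge} for every graph and every radius, with $p$ the density of a ball?
\item Larger Subgraphs: Inequality \eqref{eq: product} places no limit on the order of $H$, while Remark \ref{rmk: growing} requires it to be subexponential in $n$. For which graphs of exponential order does the injective count still reach the random rate?
\end{enumerate}

\end{document}
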